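\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Reg}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\title{Minimax Regret of Stochastic Bandits with Anonymous Feedback\\ for Every Delay Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An advertiser often sees how many sales occurred in a period but not which past displays caused them. Pike-Burke et al.\ (2018) modeled this as a stochastic bandit with delayed, aggregated anonymous feedback. They obtained regret $\tilde O(\sqrt{KT}+Kd)$ with $K$ arms, $T$ rounds and mean delay $d$, and left lower bounds open. We characterize the minimax regret for each known delay distribution, up to logarithmic factors in the regret and in the number of arms. It is the sum over time of the standard errors of an optimal non-adaptive linear design. The factor on the number of arms is not needed when the distribution function is doubling, and the rate has a closed form when the delay is a sum of delays with non-increasing mass functions. For geometric delays it is $\min\{T,\sqrt{KT}+\min(Kd^{2/3},K^{3/2}d^{1/2})\}$, which improves polynomially on the known bound. The lower bound combines the information complexity of set disjointness with a comparison of the arrivals to a Poisson process.
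\end{abstract}

\section{INTRODUCTION}

A sale can follow the display that caused it by days or weeks, with a delay that is roughly exponential \cite{chapelle}. If users are not tracked, the sale also carries no record of that display, and the advertiser must learn from totals. Pike-Burke et al.\ \cite{pikeburke} introduced a bandit model for this situation and proved a regret bound of order $\sqrt{KT\log K}+K\,\E[D]\log T$, where $D$ is the delay. They stated the search for a lower bound as an open problem, and Wang et al.\ \cite{wang} later reported that none was known.

We solve the minimax version of this problem, separately for each delay distribution. The mean delay turns out not to determine the answer. A constant delay only postpones the observations. A random delay also blurs them, and the regret depends on how many arms can be told apart through the blur. For example, let $\tau(x)=\PP(D<x)$ and suppose that $\PP(D=j)$ is non-increasing in $j$. Then the minimax regret is, up to powers of $\log T$,
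\begin{equation}\label{eq:intro}
\sum_{t=1}^T\min\Bigl\{1,\ \sqrt{\frac Kt}\,\frac{\sqrt{\tau(t)}}{\tau(t/K)}\Bigr\}.
\end{equation}
To read this formula, suppose that each arm is played in one block of $t/K$ rounds. The signal about an arm comes from the fraction $\tau(t/K)$ of its rewards that arrive within its own block. The noise comes from all arrivals, whose rate is $\tau(t)$.

Section~\ref{sec:model} defines the model and the quantity that replaces the summand of \eqref{eq:intro} for an arbitrary distribution. Section~\ref{sec:related} compares our results with earlier ones.

Section~\ref{sec:lower} proves that no policy, however adaptive, can do much better than this quantity allows. Section~\ref{sec:est} constructs linear estimators that remain valid while the set of arms in play changes. Section~\ref{sec:alg} uses them in an elimination policy that matches the lower bound.

Section~\ref{sec:rates} derives \eqref{eq:intro} and other explicit rates. They show that the mean delay can always be replaced by the median, that the exponent of the delay depends on the shape of its distribution, and that late rewards can be more harmful than lost ones.

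\section{A MODEL FOR ANONYMOUS DELAYED REWARDS}\label{sec:model}

\subsection{BANDITS WITH AGGREGATED FEEDBACK}

There are $K\ge2$ arms and $T\ge2$ rounds. In round $s$ the learner plays an arm $A_s$. This generates a reward $R_s\in[0,1]$, drawn from an unknown distribution with mean $\theta_{A_s}$, and an independent delay $D_s\in\{0,1,\dots\}\cup\{\infty\}$. The delays are i.i.d.\ with known probabilities $p_j=\PP(D=j)$, and we set $p_j=0$ for $j<0$. At the end of round $i$ the learner observes only
\[
Y_i=\sum_{s\le i}R_s\one\{s+D_s=i\}.
\]
The regret is $\E\sum_{s\le T}(\max_a\theta_a-\theta_{A_s})$. For the given delay distribution, $\Reg(K,T)$ denotes its infimum over policies of its supremum over reward distributions.

Let $L=1+\lceil\log_2T\rceil$ and $[t]=\{1,\dots,t\}$. The \emph{epochs} $I_e=(2^{e-1},2^e]\cap[T]$, for $0\le e<L$, partition the rounds. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $L$. We write $\sigma_r(X)$ for the $r$-th largest singular value of $X$, taken to be zero beyond the size of $X$. We use Weyl's inequalities
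\[
\sigma_{r+r'-1}(X+X')\le\sigma_r(X)+\sigma_{r'}(X'),\qquad
\sigma_{r+r'-1}(XX')\le\sigma_r(X)\,\sigma_{r'}(X').
\]

\subsection{THE RESOLUTION OF A DELAY DISTRIBUTION}

Recall that $\tau(x)=\PP(D<x)$. Define two lower triangular $t\times t$ matrices by
\[
P_t(i,s)=p_{i-s},\qquad H_t(i,s)=p_{i-s}/\sqrt{\tau(i)},
\]
with $0/0=0$. Row $i$ of $P_t$ sums to $\tau(i)$. A \emph{design} is a nonnegative matrix whose row sums are at most one. For a matrix $X$ with columns $x_1,\dots,x_k$, let
\[
\sep(X)=\min_a\dist\bigl(x_a,\operatorname{span}\{x_b:b\ne a\}\bigr).
\]
Our complexity measure is built from
\[
\rho_k(t)=\max_{t\times k\text{ designs }B}\sep(H_tB),\qquad
\varepsilon_k(t)=\min\{1,1/\rho_k(t)\},\qquad
\Psi(k,T)=\sum_{t=1}^T\varepsilon_k(t).
\]
The maximum exists because $\sep$ is upper semicontinuous.

We call $\varepsilon_k(t)$ the \emph{resolution}, for the following reason. Suppose that round $s$ plays arm $a$ with probability $B(s,a)$ and otherwise yields no reward. Then $\E Y=P_tB\theta$. A statistic $\sum_ig(i)Y_i$ has variance at most $\sum_ig(i)^2\tau(i)$, the value it would have for independent Poisson totals with means $\tau(i)$. Measured by this bound, $1/\sep(H_tB)$ is the best standard error with which all $k$ means can be estimated linearly and without bias.

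\begin{lemma}\label{lem:basic}
We have $\|P_t\|\le\tau(t)$ and $\|H_t\|\le1$, and a design with $t$ rows has $\|B\|_F^2\le t$. The quantity $\rho_k(t)$ is non-increasing in $k$ and non-decreasing in $t$. Moreover $\rho_k(t)\le\sqrt{t/k}$ and $\rho_1(t)^2=\sum_{i\le t}\tau(i)$.
\end{lemma}

\begin{proof}
The row and column sums of $P_t$ are at most $\tau(t)$. By Cauchy--Schwarz, $\|H_tu\|^2\le\sum_{i,s}p_{i-s}u_s^2\le\|u\|^2$. Each row of a design has norm at most one, so $\|B\|_F^2\le t$ and some column has squared norm at most $t/k$. Deleting a column of $B$ cannot decrease $\sep$. Appending a zero row to $B$ appends a row to $H_tB$, which cannot decrease it either. For $k=1$ the all-ones design is optimal because $H_t$ is nonnegative.
\end{proof}

The next lemma, proved in Appendix~\ref{ap:linear}, relates separation to singular values.

\begin{lemma}\label{lem:linear}
Let $X$ have $k$ columns and let $\rho,\sigma>0$.
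\begin{enumerate}
\item[(a)] If $\sep(X)\ge\rho$, then $\sigma_{\lceil k/2\rceil}(X)\ge\rho/\sqrt2$.
\item[(b)] If $\sigma_r(X)\ge\sigma$, then some $\lceil r/2\rceil$ columns form a matrix with $\sep\ge\sigma\sqrt{r/(2k)}$.
\item[(c)] If $\sep(X)\ge\rho$, then for any subspace $U$ at most $2\dim U$ columns are within distance $\rho/2$ of $U$.
\end{enumerate}
\end{lemma}

\section{RELATED WORK ON ANONYMOUS FEEDBACK}\label{sec:related}

When each reward arrives with the name of its arm, Joulani et al.\ \cite{joulani} bound the cost of delay by $O(K\E[D])$. Lancewicki et al.\ \cite{lancewicki} replace this term by a quantile of the delay, with no factor $K$, and Schlisselberg et al.\ \cite{schlisselberg} obtain a dimension-free term for linear bandits. Vernade et al.\ \cite{vernade} study attributed conversions with a known delay distribution, where zero rewards are never reported. For an arm played in every round, their delay-corrected count is our $\rho_1(t)^2$. Proposition~\ref{prop:conf} uses their device of bounding the Laplace transform of the rewards by a Poisson one.

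Without attribution, the algorithms of \cite{pikeburke,garg,wang} play each arm for long stretches and treat the rewards that cross a boundary as a bias. This costs a mean delay per arm. We cancel that bias exactly instead, which permits much shorter stretches. The price is that we need the delay distribution, whereas \cite{pikeburke} needs only its mean and \cite{wang} needs no such input. Our logarithmic factors are also larger. Our lower bound applies to all of these settings. The $\sqrt{dKT}$ lower bound of Cesa-Bianchi et al.\ \cite{cesa} concerns adversarial losses and does not cover i.i.d.\ rewards and delays.

We use several other known tools. Lemma~\ref{lem:need} adapts the set disjointness argument of Bar-Yossef et al.\ \cite{bjks}. Communication and channel capacity arguments were applied to linear measurements by Price and Woodruff \cite{price}. Lemma~\ref{lem:have} uses the forecaster of Vovk \cite{vovk} and Azoury and Warmuth \cite{azoury}, and a likelihood identity akin to the conservation of directed information \cite{massey}. Lemma~\ref{lem:linear}(b) is the maximal volume argument from restricted invertibility \cite{naor}, Lemma~\ref{lem:random} uses the random matrix of \cite{charikar}, and the elimination rule is that of \cite{evendar}.

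\section{LOWER BOUND ON THE REGRET}\label{sec:lower}

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ such that, for every delay distribution,
\[
\Reg(K,T)\ \ge\ c\,L^{-3/2}\,\Psi\bigl(\lceil cK/L\rceil,T\bigr).
\]
This holds even if the rewards are known to be Bernoulli.
\end{theorem}

In the usual hard instance all arms but one have the same known mean, so their contribution to the totals can be subtracted. We instead make all the means uncertain. We show that a good policy must then gather $\Omega(K)$ nats of information, and that this is possible only when a good design exists.

\subsection{THE INFORMATION THAT A POLICY NEEDS}

Fix a policy, a time $t\le T$ and $\Delta\in(0,1/2]$. For $x,y\in\{0,1\}^K$, consider Bernoulli arms with means
\[
\theta_a=\tfrac14+\tfrac\Delta8(x_a+y_a).
\]
We generate the interaction as follows. Each round $s$ is colored red or blue by a fair coin. With probability $1/2$ it emits a particle, which arrives at the real time $Z_s=s+D_s+U_s$ with $U_s$ uniform on $[0,1)$. Otherwise $Z_s=\infty$. We call $s$ the \emph{origin} of the particle. On arrival, a fresh uniform variable gives the particle a mark in $\{-1,1\}$, with mean $\Delta x_{A_s}$ if it is red and $\Delta y_{A_s}$ if it is blue. The total $Y_i$ is the number of positive marks arriving in $[i,i+1)$. The actions and totals then have the law prescribed by the model.

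The \emph{skeleton} consists of the policy's random seed, the colors of the rounds, and the times and colors of the arrivals in $[1,t+1)$. It does not include their origins. The \emph{transcript} $\Pi$ is the skeleton together with the marks of these arrivals. It determines $A_1,\dots,A_t$.

We use the following prior. Independently for each arm $a$, draw two fair bits $O_a$ and $\zeta_a$. Set $(x_a,y_a)=(\zeta_a,0)$ if $O_a=0$, and $(x_a,y_a)=(0,\zeta_a)$ otherwise.

\begin{lemma}\label{lem:need}
If the regret in the first $t$ rounds is at most $t\Delta/80$ for all $x,y\in\{0,1\}^K$, then under the prior $I(x,y;\Pi)\ge K/144$.
\end{lemma}

\begin{proof}
Given the skeleton, the red origins and the blue origins are independent, and their laws do not depend on $(x,y)$. Fix a sequence of marks, which fixes the actions. Its probability given the origins is a product with one factor per mark $\xi$, equal to $(1+\xi\Delta x_{A_s})/2$ for a red origin $s$ and to $(1+\xi\Delta y_{A_s})/2$ for a blue one. Averaging over the origins shows that the density of $\Pi$ has the form $F(\Pi,x)G(\Pi,y)$.

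Fix an arm $a$ and a value $o$ of $O_{-a}$. Let $Q_{ij}$ be the density of $\Pi$ when $(x_a,y_a)=(i,j)$ and the other arms follow the prior given $o$. Given $o$, the vectors $x_{-a}$ and $y_{-a}$ are independent, so $Q_{00}Q_{11}=Q_{01}Q_{10}$. Let $h^2(Q,Q')=1-\int\sqrt{QQ'}$. Since $\KL\ge2h^2$ and $h$ is a metric, the information about a fair choice between $Q$ and $Q'$ is at least $h^2(Q,Q')/2$. Hence
\begin{align*}
I(\zeta_a;\Pi\mid O_a,O_{-a}=o)&\ge\tfrac14\bigl(h^2(Q_{00},Q_{10})+h^2(Q_{00},Q_{01})\bigr)\\
&\ge\tfrac18h^2(Q_{10},Q_{01})=\tfrac18h^2(Q_{00},Q_{11})\ge\tfrac1{16}\mathrm{TV}(Q_{00},Q_{11})^2 .
\end{align*}
Every nonzero gap is at least $\Delta/8$, so on each instance the expected fraction of suboptimal plays is at most $0.1$. Under $Q_{11}$ arm $a$ is the only optimal arm, and its expected share of the plays is at least $0.9$. Under $Q_{00}$ it is suboptimal with probability at least $1/2$, and its expected share is at most $0.55$. The total variation therefore exceeds $1/3$. Finally, the $\zeta_a$ are independent given $O$, so
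$I(x,y;\Pi)\ge I(\zeta;\Pi\mid O)\ge\sum_aI(\zeta_a;\Pi\mid O)\ge K/144$.
\end{proof}

\subsection{THE INFORMATION THAT THE DELAYS LET THROUGH}

Let $S=\|H_t\|_F^2$ and $\kappa=1000\Delta^2$, and define
\[
\Gamma=\max_{t\times K\text{ designs }B}\log\det\bigl(I+\kappa B^\top H_t^\top H_tB\bigr).
\]

\begin{lemma}\label{lem:have}
For every policy, $I(x,y;\Pi)\le\frac83\bigl(21\Delta^2S+K/1000+2\Gamma\bigr)$.
\end{lemma}

\begin{proof}[Outline of the proof]
The full proof is in Appendix~\ref{ap:lower}.
\begin{enumerate}
\item If each round emitted a Poisson number of particles of each color, an arrival in $[i,i+1)$ would have origin $s$ with probability $p_{i-s}/\tau(i)$, whatever else had happened. The marks would follow a linear model.
\item In the true model, earlier arrivals and later arrival times both carry information about the origin. We bound the first effect by a variance and the second by the divergence from a Poisson process. The total squared error of the linear model is at most $21\Delta^2S$ per color.
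\item Online linear regression then predicts the marks with an excess loss controlled by $\Gamma$, for any adaptive choice of actions.\qedhere
\end{enumerate}
\end{proof}

The term $\Delta^2S$ does no harm, because a large $S$ also yields a good design. The next lemma is proved in Appendix~\ref{ap:linear}.

\begin{lemma}\label{lem:random}
If $S\ge16K$, then $\rho_{\lceil K/4\rceil}(t)\ge\sqrt{S/(32K)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $c_1=1/15000$, $k=\lceil c_1K/(24L)\rceil$ and $0<\Delta\le\sqrt{c_1}/4$. Suppose that some policy has regret at most $t\Delta/80$ on all instances. By Lemmas~\ref{lem:need} and~\ref{lem:have}, either $\Delta^2S\ge c_1K$ or $\Gamma\ge c_1K$.

In the first case $S\ge16K$, and Lemma~\ref{lem:random} gives $\rho_k(t)\ge\sqrt{c_1/32}/\Delta$.

In the second case some design satisfies $\sum_{j\le K}\log(1+\kappa\sigma_j^2)\ge c_1K$, where $\sigma_j=\sigma_j(H_tB)\le\sqrt T$. Each term is at most $\log(1+250T)\le6L$. The terms with $\kappa\sigma_j^2\le c_1/2$ sum to at most $c_1K/2$. So at least $c_1K/(12L)$ indices have $\kappa\sigma_j^2>c_1/2$, and Lemma~\ref{lem:linear}(b) applies.

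In both cases $\rho_k(t)\ge c_2/(\Delta\sqrt L)$ for an absolute constant $c_2>0$. Now take $\Delta=c_3\varepsilon_k(t)/\sqrt L$ with $0<c_3<\min\{c_2,\sqrt{c_1}/4\}$. The inequality becomes $\rho_k(t)>1/\varepsilon_k(t)$, which is false. Therefore
\[
\Reg(K,T)\ge\frac{c_3\,t\,\varepsilon_k(t)}{80\sqrt L}\qquad\text{for every }t\le T.
\]
Divide by $t$, sum over $t$, and use $\sum_{t\le T}1/t\le L$.
\end{proof}

\section{LINEAR ESTIMATORS AND CONFIDENCE INTERVALS}\label{sec:est}

A matching policy must reach accuracy close to the resolution at all times simultaneously. It cannot simply run optimal designs one after another, because the rewards still pending from one design would disturb the next. We superpose small parts of the designs instead. Each estimator is made exactly orthogonal to everything else that the policy may do.

\subsection{PROBES}

Let $M=24KL^2$ and $k^+=4LM=96KL^3$. Call $j\in\{0,\dots,L-2\}$ \emph{useful} if $\rho_{k^+}(2^j)>1$, and then set $v_j=6L^{5/2}\varepsilon_{k^+}(2^j)$. When $P_t$ or $H_t$ is applied to a vector in $\mathbb R^T$, the vector is first restricted to $[t]$.

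\begin{lemma}\label{lem:probes}
For each useful $j$ there are an epoch $e(j)\le j$, a design with columns $b_{j,1},\dots,b_{j,K}$ supported on $I_{e(j)}$, and vectors $g_{j,1},\dots,g_{j,K}\in\mathbb R^{2^j}$ with the following properties. For each arm $a$, $\sum_ig_{j,a}(i)^2\tau(i)\le v_j^2$. For all real numbers $\mu_e$ and $\delta_{j',a'}$,
\begin{equation}\label{eq:unbiased}
u=\sum_e\mu_e\one_{I_e}+\frac1L\sum_{j',a'}\delta_{j',a'}\,b_{j',a'}
\quad\Longrightarrow\quad\langle g_{j,a},P_{2^j}u\rangle=\delta_{j,a}.
\end{equation}
\end{lemma}

\begin{proof}
Fix a useful $j$. Write $H=H_{2^j}$ and $\rho=\rho_{k^+}(2^j)$, and let $B$ attain $\rho$. Lemma~\ref{lem:linear}(a) gives $\sigma_{2LM}(HB)\ge\rho/\sqrt2$. Split $B=\sum_eB^e$ according to the epochs of its rows. By Weyl's inequality, some $e=e(j)\le j$ has $\sigma_{2M}(HB^e)\ge\rho/(\sqrt2L)$. By Lemma~\ref{lem:linear}(b), there are $M$ columns of $B^e$ whose images under $H$ have separation at least $\rho/(3L^{3/2})$. Extend them by zero to $\mathbb R^T$.

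Independently for each useful $j$, draw $2K$ of these $M$ columns without replacement. For a column $b$ drawn for $j$, let $U_b$ be spanned by the images under $H_{2^j}$ of the $L$ epoch indicators and of all other drawn columns, including those drawn for other indices. Then $\dim U_b\le3KL$. Call $b$ bad if $\dist(H_{2^j}b,U_b)\le\rho/(6L^{3/2})=L/v_j$.

Given all other draws, $U_b$ is fixed and $b$ is uniform among at least $M/2$ columns. By Lemma~\ref{lem:linear}(c), it is bad with probability at most $12KL/M$. The expected total number of bad columns is thus at most $24K^2L^2/M=K$. Fix an outcome with at most $K$ bad columns, and keep $K$ good columns $b_{j,a}$ for each $j$.

For $b=b_{j,a}$ there is a vector $h\perp U_b$ with $\langle h,H_{2^j}b\rangle=L$ and $\|h\|\le v_j$. Set $g_{j,a}(i)=h(i)/\sqrt{\tau(i)}$, or zero if $\tau(i)=0$. Then $\langle g_{j,a},P_{2^j}u\rangle=\langle h,H_{2^j}u\rangle$, which gives \eqref{eq:unbiased}.
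\end{proof}

\subsection{CONFIDENCE INTERVALS}

\paragraph{Sampling rule.} At the start of epoch $e$ the learner chooses, from past observations, a set $\mathcal A_e$ of active arms and a default arm $f_e\in\mathcal A_e$. In round $s\in I_e$ it selects each $a\in\mathcal A_e$ with probability $\frac1L\sum_jb_{j,a}(s)$, and it gives the remaining probability to $f_e$. This is possible because there are fewer than $L$ designs.

\paragraph{Estimator.} Define
\[
\delta_{j,a}=(\theta_a-\theta_{f_{e(j)}})\one\{a\in\mathcal A_{e(j)}\},\qquad
\hat\delta_{j,a}=\sum_{i\le2^j}g_{j,a}(i)\,\one\{|g_{j,a}(i)|\le v_j\}\,Y_i .
\]

\begin{proposition}\label{prop:conf}
Under this sampling rule, $\PP\bigl(|\hat\delta_{j,a}-\delta_{j,a}|>(2+z)v_j\bigr)\le2e^{-z}$ for every $z>0$.
\end{proposition}

\begin{proof}
Drop the indices $j,a$. Let $\bar g=g\one\{|g|\le v\}$, extended by zero beyond $2^j$ and at infinity. Then $\hat\delta=\sum_sX_s$ with $X_s=R_s\,\bar g(s+D_s)$. Let $\E_s$ denote expectation given the arms, rewards and delays of all rounds before $s$.

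The vector $u_s=\E_sR_s$ has the form in \eqref{eq:unbiased} with $\mu_e=\theta_{f_e}$. So $\langle g,P_{2^j}u\rangle=\delta$ on every sample path. Also $\sum_s\E_sX_s=\langle\bar g,P_{2^j}u\rangle$ and $0\le(P_{2^j}u)_i\le\tau(i)$. Hence
\[
\Bigl|\sum_s\E_sX_s-\delta\Bigr|\le\sum_{i:|g(i)|>v}|g(i)|\tau(i)\le v,\qquad
\sum_s\E_sX_s^2\le\sum_ig(i)^2\tau(i)\le v^2 .
\]
As $|X_s|\le v$, the Poisson bound on the Laplace transform gives
\[
\E_se^{\pm X_s/v}\le\exp\E_s\bigl[e^{\pm X_s/v}-1\bigr]\le\exp\bigl(\pm\E_sX_s/v+\E_sX_s^2/v^2\bigr).
\]
The associated supermartingale shows that $\exp(\pm\sum_s(X_s-\E_sX_s)/v-1)$ has expectation at most one. Markov's inequality completes the proof.
\end{proof}

\section{ALGORITHM}\label{sec:alg}

Algorithm~\ref{alg} combines the sampling rule with elimination. The probes depend only on the delay distribution, $K$ and $T$, and are fixed before play begins.

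\begin{algorithm}[h]
\caption{Elimination with superposed probes}\label{alg}
\begin{algorithmic}
\STATE Take the vectors of Lemma~\ref{lem:probes} and set $\mathcal A_0=[K]$.
\FOR{$j=0,\dots,L-1$}
\STATE Choose any $f_j\in\mathcal A_j$ and follow the sampling rule during $I_j$.
\STATE If $j$ is useful, set $\mathcal A_{j+1}=\{a\in\mathcal A_j:\hat\delta_{j,a}\ge\max_{a'\in\mathcal A_j}\hat\delta_{j,a'}-8Lv_j\}$.
\STATE Otherwise set $\mathcal A_{j+1}=\mathcal A_j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
For every delay distribution, the regret of Algorithm~\ref{alg} is at most $194\,L^{7/2}\,\Psi(96KL^3,T)$.
\end{theorem}

\begin{proof}
If $K>T$, then $\Psi(k^+,T)=T$ by Lemma~\ref{lem:basic}. So assume $K\le T$. Take $z=3L$ in Proposition~\ref{prop:conf}. Except with probability $2KLe^{-3L}\le1/T$, every $\hat\delta_{j,a}$ is within $4Lv_j$ of $\delta_{j,a}$.

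All arms of $\mathcal A_j$ belong to $\mathcal A_{e(j)}$, so their values $\delta_{j,a}$ are their means minus a common number. On the event above, an optimal arm is therefore never removed. Every arm of $\mathcal A_{j+1}$ has gap at most $16Lv_j=96L^{7/2}\varepsilon_{k^+}(2^j)$. The last bound also holds if $j$ is not useful, since then $\varepsilon_{k^+}(2^j)=1$.

The first round and the failure event each contribute at most one to the regret. By monotonicity, $|I_{j+1}|\,\varepsilon_{k^+}(2^j)\le2\sum_{t\in I_j}\varepsilon_{k^+}(t)$. The regret is thus at most $2+192L^{7/2}\Psi(k^+,T)$, and $\Psi\ge1$.
\end{proof}

Theorems~\ref{th:lower} and~\ref{th:upper} evaluate $\Psi$ at numbers of arms that differ by a factor $O(L^4)$. A growth condition on $\tau$ removes this difference, with no smoothness or shape assumption on $(p_j)$.

\begin{corollary}\label{cor:doubling}
If $\tau(2x)\le2^\gamma\tau(x)$ for all $x\ge1$, then $\Reg(K,T)=\tilde\Theta(\Psi(K,T))$. The constants and the powers of $L$ depend only on $\gamma$.
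\end{corollary}

The proof, in Appendix~\ref{ap:rates}, repeats a design in time to make room for more arms.

\section{EXPLICIT RATES}\label{sec:rates}

For $k\ge1$ and integers $s\ge1$, define
\[
\psi_k(s)=\sqrt{\frac sk}\,\frac{\tau(s/k)}{\sqrt{\tau(s)}},\qquad
\Phi(k,T)=\sum_{t=1}^T\min\Bigl\{1,\ \min_{s\le t}\frac1{\psi_k(s)}\Bigr\}.
\]
Note that $\psi_k(s)\le\sqrt{s/k}$. We say that the delay has \emph{$\beta$ monotone stages} if it is a sum of $\beta$ independent delays, each with a non-increasing mass function on $\{0,1,\dots\}$ and possibly some mass at infinity. One stage covers geometric, uniform and Pareto-type delays, their mixtures, and their censored versions.

\begin{theorem}\label{th:rates}
(i) For every delay distribution, $\Reg(K,T)=O\bigl(L^4\,\Phi(768KL^4,T)\bigr)$.

(ii) If the delay has $\beta$ monotone stages, then $\Reg(K,T)=\tilde\Theta(\Phi(K,T))$. The constants and the powers of $L$ depend only on $\beta$.
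\end{theorem}

The proof is in Appendix~\ref{ap:rates}. Part (i) uses designs made of consecutive blocks. Part (ii) uses the decay of the Fourier transform of a monotone sequence to show that no design does much better. With one stage, $s/\tau(s)$ is non-decreasing, hence so is $\psi_K(s)$, and $\Phi(K,T)$ equals \eqref{eq:intro}.

\paragraph{The median replaces the mean.} Suppose $\tau(d)\ge1/2$. Then $\psi_k(s)\ge\frac12\sqrt{s/k}$ for $s\ge kd$, so $\Phi(k,T)\le kd+4\sqrt{kT}$. Part (i) gives $\Reg(K,T)=\tilde O(\sqrt{KT}+Kd)$, even if the mean delay is infinite.

\paragraph{Geometric delays and their sums.} Here the rate is a power of the delay smaller than one.

\begin{corollary}\label{cor:geo}
Fix $\beta\ge1$. If the delay is a sum of $\beta$ independent geometric variables on $\{0,1,\dots\}$, each with mean $d\ge1$, then
\[
\Reg(K,T)=\tilde\Theta\Bigl(\min\Bigl\{T,\ \sqrt{KT}+\min\bigl(Kd^{\frac{2\beta}{2\beta+1}},\ K^{\frac{2\beta+1}{\beta+1}}d^{\frac\beta{\beta+1}}\bigr)\Bigr\}\Bigr).
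\]
\end{corollary}

\begin{proof}
Let $t_1,t_2$ be the two terms of the inner minimum, and $t_0=\min(t_1,t_2)\in[K,Kd]$. Up to constants depending on $\beta$, we have $\tau(x)\asymp\min(1,x/d)^\beta$ for $x\ge1$. For $K\le s\le Kd$ this gives
\[
\psi_K(s)^2\asymp\max\bigl\{(s/t_1)^{2\beta+1},\,(s/t_2)^{\beta+1}\bigr\}.
\]
So $\psi_K(s)$ is $O(1)$ for $s\le t_0$ and $\Omega(s/t_0)$ for $t_0\le s\le Kd$. It is of order $\sqrt{s/K}$ for $s\ge Kd$, and it never exceeds $\sqrt{s/K}$. Summing shows that $\Phi(K,T)$ has order $\min\{T,\sqrt{KT}+t_0\}$ up to a factor $L$.
\end{proof}

For geometric delays with $K\ge d^{1/3}$, the delay term is $Kd^{2/3}$, against $Kd$ in \cite{pikeburke}. As $\beta$ grows the exponent tends to one, so their exponent cannot be lowered for all distributions at once.

\paragraph{Late rewards versus lost rewards.} Let $D=0$ with probability $q>0$. Suppose first that the other rewards never arrive. Then $\tau\equiv q$, and \eqref{eq:intro} gives $\tilde\Theta(\min\{T,\sqrt{KT/q}\})$.

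Suppose now that their delay is uniform on $\{0,\dots,d-1\}$, and that $\max(K,d)\le T\le qKd$. Then $\psi_K(s)\ge q\sqrt{s/K}$ for all $s$, and $\psi_K(T)\le3q\sqrt{T/K}$. The minimax regret becomes $\tilde\Theta(\min\{T,\sqrt{KT}/q\})$. Over this range the late rewards act as noise, and they can multiply the regret by $q^{-1/2}$.

\paragraph{A fixed latency.} Adding a constant $d_0<T$ to the delay only pads $H_t$ with zero rows and columns. It turns $\Psi(k,T)$ into $d_0+\Psi(k,T-d_0)$. By Theorems~\ref{th:lower} and~\ref{th:upper}, a latency adds $d_0$ to the rates above, with no factor $K$.

\section{CONCLUSION}

With anonymous feedback, the minimax regret is governed by how well a fixed schedule can separate the arms after convolution with the delay distribution. For arbitrary distributions our two bounds match up to logarithmic factors in the regret and in $K$. For doubling distributions they match at the same $K$, and for sums of monotone delays the rate is explicit. We have not optimized the logarithms, and we do not claim that optimal designs can be computed efficiently. It would also be useful to know how accurately the delay distribution must be known for these rates to hold.

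\appendix

\section{Linear algebra results}\label{ap:linear}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
(a) The $a$-th diagonal entry of $(X^\top X)^{-1}$ is the inverse squared distance from $x_a$ to the span of the other columns. So $\sum_j\sigma_j(X)^{-2}\le k/\rho^2$. At least $k/2$ of these terms are as large as $\sigma_{\lceil k/2\rceil}(X)^{-2}$.

(b) Choose $m=\lceil r/2\rceil$ columns spanning the largest volume, which is positive. Let $x_a$ be one of them and let $U$ be the span of the other $m-1$. By maximality, no column of $X$ is farther from $U$ than $x_a$. The Eckart--Young theorem then gives
\[
k\dist(x_a,U)^2\ge\sum_b\dist(x_b,U)^2\ge\sum_{j\ge m}\sigma_j(X)^2\ge r\sigma^2/2 .
\]

(c) Let $X'$ consist of the $n$ columns within distance $\rho/2$ of $U$. Write $X'=V+E$, where the columns of $V$ lie in $U$ and $\|E\|_F\le\rho\sqrt n/2$. The dual basis is a matrix $G$ with $G^\top X'=I$ and $\|G\|_F\le\sqrt n/\rho$. The matrix $G^\top E=I-G^\top V$ is the identity on a subspace of dimension at least $n-\dim U$, so its nuclear norm is at least $n-\dim U$. That norm is also at most $\|G\|_F\|E\|_F\le n/2$.
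\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
Let $\Sigma=H_t^\top H_t$. It has trace $S$ and norm at most one, so $\|\Sigma\|_F^2\le S$. Let $W$ be a $t\times K$ matrix with independent rows $w_s^\top$, each a uniformly random signed basis vector. Then
\[
W^\top\Sigma W-\frac SKI=\sum_s\Sigma_{ss}\Bigl(w_sw_s^\top-\frac IK\Bigr)+\sum_{s<s'}\Sigma_{ss'}\bigl(w_sw_{s'}^\top+w_{s'}w_s^\top\bigr).
\]
The terms are centered and uncorrelated. The expected squared Frobenius norm is therefore at most $\sum_s\Sigma_{ss}^2+4\sum_{s<s'}\Sigma_{ss'}^2\le2S$. Fix a $W$ that meets this bound. At most $8K^2/S\le K/2$ eigenvalues of $W^\top\Sigma W$ are below $S/(2K)$.

The positive and negative parts of $W$ form a design $B=(W_+,W_-)$ with $2K$ columns, and $W=BJ$ for a matrix $J$ of norm $\sqrt2$. Thus $\sigma_{\lceil K/2\rceil}(H_tB)\ge\sqrt{S/(4K)}$. Apply Lemma~\ref{lem:linear}(b).
\end{proof}

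\section{Details on the lower bound}\label{ap:lower}

We prove Lemma~\ref{lem:have}. We treat the red arrivals, the blue ones being symmetric. Indices $i$ with $\tau(i)=0$ carry no arrivals and are omitted. With $\mathbf e_a$ the basis vectors of $\mathbb R^K$, put
\[
u_s=\Delta x_{A_s},\qquad
\phi(i)=\sum_{s\le i}\frac{p_{i-s}}{\tau(i)}\,\mathbf e_{A_s},\qquad
m(i)=\langle\Delta x,\phi(i)\rangle,\qquad
q_i=\sum_{s\le i}p_{i-s}^2 .
\]
Both $u_s$ and $m(i)$ lie in $[0,\Delta]$, and $S=\sum_{i\le t}q_i/\tau(i)$. Let $z_1<\dots<z_N$ be the red arrival times in $[1,t+1)$, with origins $\pi_n$ and marks $\xi_n$. Write $\phi_n=\phi(\lfloor z_n\rfloor)$ and $m_n=m(\lfloor z_n\rfloor)$.

On $[i,i+1)$ the time $Z_s$ has density $p_{i-s}/2$ and survival function at least $1/2$. Its hazard rate $\eta_s(z)$ is therefore at most $p_{i-s}$. Define
\[
\chi_s(z)=\eta_s(z)\,\one\{s\text{ is red},\ Z_s\ge z\},\qquad\lambda(z)=\sum_s\chi_s(z).
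\]
For fixed $z\in[i,i+1)$ the variables $\chi_s(z)$ are independent, with mean $p_{i-s}/4$ and variance at most $p_{i-s}^2/4$. So
\begin{equation}\label{eq:lambda}
\lambda(z)\le\tau(i),\qquad\bar\lambda(z):=\E\lambda(z)=\tau(i)/4,\qquad\operatorname{Var}\lambda(z)\le q_i/4 .
\end{equation}
Consider the \emph{chronological filtration}. It starts with $(x,y)$, the seed and the colors, and it records the time, origin and mark of each arrival as it occurs. In this filtration the red arrivals have predictable intensity $\lambda$. Define the probability vector
\[
\alpha_n(s)=\chi_s(z_n)/\lambda(z_n).
\]
It is a function of the colors, $z_n$ and $\pi_1,\dots,\pi_{n-1}$.

\paragraph{Step 1: the effect of earlier arrivals.} We show that
\begin{equation}\label{eq:step1}
\E\sum_n(\langle\alpha_n,u\rangle-m_n)^2\le10\Delta^2S .
\end{equation}
For $z\in[i,i+1)$ let $V(z)=\sum_s\chi_s(z)(u_s-m(i))$. This process is predictable, so the left side of \eqref{eq:step1} equals $\int_1^{t+1}\E[V^2/\lambda]\,dz$.

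Let $\chi'_s=\chi_s-p_{i-s}/4$. Since $\sum_sp_{i-s}(u_s-m(i))=0$, we have $V=\sum_s\chi'_su_s-m(i)\sum_s\chi'_s$. The variable $u_s$ is a function of $(x,y)$, the seed, the uniform variables used for marks, and the colors and times $Z_r$ of the rounds $r<s$. The variable $\chi'_s$ is centered and independent of all of these. Both sums are thus martingales in $s$, and
\[
\E V^2\le2\Delta^2q_i/4+2\Delta^2q_i/4=\Delta^2q_i .
\]
The event $\{\lambda\ge\tau(i)/8\}$ therefore contributes at most $8\Delta^2q_i/\tau(i)$ to $\E[V^2/\lambda]$. By Chebyshev's inequality its complement has probability at most $16q_i/\tau(i)^2$, and there $V^2/\lambda\le\lambda\Delta^2\le\tau(i)\Delta^2/8$. Adding the two contributions and integrating proves \eqref{eq:step1}.

\paragraph{Step 2: the effect of later arrival times.} Let $\tilde\alpha_n$ be the conditional law of $\pi_n$ given the colors, \emph{all} the times $z_1,\dots,z_N$, and $\pi_1,\dots,\pi_{n-1}$. We show that
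\begin{equation}\label{eq:step2}
\E\sum_n\KL(\tilde\alpha_n,\alpha_n)\le S .
\end{equation}
The $Z_s$ are independent. Given the colors, the red times and origins therefore have joint density $e^{-\int\lambda}\prod_n\chi_{\pi_n}(z_n)$, with the integral over $[1,t+1)$. Let $f$ be the density of the times alone given the colors, and put $\Lambda=e^{-\int\lambda}\prod_n\lambda(z_n)$. The joint density factors in two ways:
\[
\Lambda\prod_n\alpha_n(\pi_n)=f\prod_n\tilde\alpha_n(\pi_n).
\]
So the left side of \eqref{eq:step2} equals $\E\log(\Lambda/f)$. Let $f_0=e^{-\int\bar\lambda}\prod_n\bar\lambda(z_n)$ be the density of the Poisson process with intensity $\bar\lambda$. Since $\E\log(f/f_0)\ge0$,
\[
\E\log\frac\Lambda f\le\E\log\frac\Lambda{f_0}
=\E\int\Bigl(\lambda\log\frac\lambda{\bar\lambda}-\lambda+\bar\lambda\Bigr)dz
\le\int\frac{\operatorname{Var}\lambda}{\bar\lambda}\,dz\le S .
\]
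The equality uses that $\lambda$ is the intensity. The last two steps use $\log w\le w-1$ and \eqref{eq:lambda}.

\paragraph{Step 3: the marks are nearly linear.} Let $\nu_n$ be the mean of $\xi_n$ given $(x,y)$, the skeleton and the earlier marks of both colors. These data determine $m_n$ and $(u_s)_{s\le z_n}$.

Condition further on the origins and uniform variables of all earlier arrivals. Given the skeleton, the red origins are independent of $(x,y)$, the blue origins and the uniform variables, and their law depends only on the colors and the red times. So $\pi_n$ now has law $\tilde\alpha_n$, and $\xi_n$ has mean $\langle\tilde\alpha_n,u\rangle$. Pinsker's inequality gives $\langle\tilde\alpha_n-\alpha_n,u\rangle^2\le\Delta^2\KL(\tilde\alpha_n,\alpha_n)/2$. By Jensen's inequality, \eqref{eq:step1} and \eqref{eq:step2},
\begin{equation}\label{eq:step3}
\E\sum_n(\nu_n-m_n)^2\le\E\sum_n(\langle\tilde\alpha_n,u\rangle-m_n)^2\le21\Delta^2S .
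\end{equation}

\paragraph{Step 4: online regression.} We use the following result \cite{vovk,azoury}. For each $\kappa>0$ there is a forecaster whose prediction $\hat m_n$ depends only on $\phi_1,\dots,\phi_n$ and $\xi_1,\dots,\xi_{n-1}$, and which satisfies, for all sequences with $|\xi_n|\le1$ and all vectors $w$,
\[
\sum_n(\hat m_n-\xi_n)^2-\sum_n(\langle w,\phi_n\rangle-\xi_n)^2\le\frac{\|w\|^2}\kappa+\log\det\Bigl(I+\kappa\sum_n\phi_n\phi_n^\top\Bigr).
\]
Here $\hat m_n$ is a function of the skeleton and the earlier marks. Take $w=\Delta x$, so that $\|w\|^2/\kappa\le K/1000$. The expectation of the left side is $\E\sum_n[(\hat m_n-\nu_n)^2-(m_n-\nu_n)^2]$.

To bound the determinant, let $N_i$ count the red arrivals in $[i,i+1)$ and put
\[
G_i=I+\kappa\sum_{j\le i}\tau(j)\phi(j)\phi(j)^\top,\qquad
G'_i=G_i+\kappa\sum_{j\le i}N_j\phi(j)\phi(j)^\top .
\]
Let $a_i=\kappa\,\phi(i)^\top G_{i-1}^{-1}\phi(i)$. Since $G'_{i-1}\succeq G_{i-1}$, we have $\det G'_i/\det G'_{i-1}\le1+(N_i+\tau(i))a_i$. In the chronological filtration $a_i$ is known at time $i$, and by \eqref{eq:lambda} the conditional mean of $N_i$ is at most $\tau(i)$. Jensen's inequality gives
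\[
\E\log\det G'_t\le\E\sum_i\log(1+2\tau(i)a_i)\le2\,\E\log\det G_t\le2\Gamma .
\]
The last step holds because $G_t=I+\kappa B^\top H_t^\top H_tB$ for the realized design $B(s,a)=\one\{A_s=a\}$. Together with \eqref{eq:step3}, this yields
\begin{equation}\label{eq:step4}
\E\sum_n(\hat m_n-\nu_n)^2\le21\Delta^2S+K/1000+2\Gamma .
\end{equation}

\paragraph{Step 5: mutual information.} The skeleton is independent of $(x,y)$. Condition on it and apply the chain rule to the marks in order of arrival. Let $\bar\nu_n\in[0,1/2]$ be the mean of $\nu_n$ given the skeleton and the earlier marks. The divergence between the laws on $\{-1,1\}$ with means $\nu_n$ and $\bar\nu_n$ is at most $(\nu_n-\bar\nu_n)^2/(1-\bar\nu_n^2)$. The red marks therefore contribute at most
\[
\tfrac43\,\E\sum_n(\nu_n-\bar\nu_n)^2\le\tfrac43\,\E\sum_n(\nu_n-\hat m_n)^2,
\]
because a conditional mean minimizes squared error. Apply \eqref{eq:step4} and add the same bound for the blue marks.\qed

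\section{Analysis of the resolution}\label{ap:rates}

\subsection{Repeating a design}

\begin{lemma}\label{lem:repeat}
Let $B$ be an $\ell\times m$ design with $\sigma_r(P_\ell B)\ge\mu>0$, and let $n\ell\le T$. For every $k\le\lceil nr/(2L)\rceil$,
\[
\varepsilon_k(n\ell)\le\frac1\mu\sqrt{\frac{8Lm\,\tau(n\ell)}r}.
\]
\end{lemma}

\begin{proof}
Write $\tau=\tau(n\ell)$. Since $r\le m$, the claim is trivial unless $\mu\ge\sqrt\tau$. Let $B'$ be the block diagonal design made of $n$ copies of $B$. The matrix $P_{n\ell}B'$ is block lower triangular with diagonal blocks $P_\ell B$. By Lemma~\ref{lem:basic} its norm is at most $\sqrt{\tau T}$.

Compress every block to the top $r$ left and right singular vectors of $P_\ell B$. This does not increase any singular value, and it gives a block triangular matrix of order $nr$ with determinant at least $\mu^{nr}$. If exactly $j$ of its singular values are at least $\mu/2$, then $\mu^{nr}\le(\tau T)^{j/2}(\mu/2)^{nr-j}$. Hence $2^{nr}\le(2\sqrt T)^j\le2^{Lj}$, so $j\ge nr/L$.

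Since $\|H_{n\ell}u\|\ge\|P_{n\ell}u\|/\sqrt\tau$ for all $u$, we get $\sigma_j(H_{n\ell}B')\ge\mu/(2\sqrt\tau)$. Apply Lemma~\ref{lem:linear}(b) to this matrix, which has $nm$ columns.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:doubling}]
Let $a,k$ be positive integers and $n=4aL^2$. We first show that, whenever $nt\le T$,
\begin{equation}\label{eq:double}
\varepsilon_{ak}(nt)\le6L^2(4n)^{\gamma/2}\,\varepsilon_k(t).
\end{equation}
We may assume $\rho=\rho_k(t)>1$. Let $B$ attain $\rho$, and let $r=\lceil k/(2L)\rceil$. Split the rows of $H_tB$ by epoch. By Lemma~\ref{lem:linear}(a) and Weyl's inequality, one piece has $r$-th singular value at least $\rho/(\sqrt2L)$.

Let $\ell\le t$ be the last row of that piece, and let $B_\ell$ consist of the first $\ell$ rows of $B$. Every row $i$ of the piece has $\tau(i)\ge2^{-\gamma}\tau(\ell)$, so
\[
\sigma_r(P_\ell B_\ell)\ge\frac{\rho\sqrt{2^{-\gamma}\tau(\ell)}}{\sqrt2L}.
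\]
Also $\tau(n\ell)\le(2n)^\gamma\tau(\ell)$ and $nr/(2L)\ge ak$. Lemma~\ref{lem:repeat} and monotonicity in time give \eqref{eq:double}.

It follows that
\[
\Psi(ak,T)\le n+n\sum_{t\le T/n}\varepsilon_{ak}(nt)\le7nL^2(4n)^{\gamma/2}\,\Psi(k,T).
\]
Use this with $a=96L^3$ in Theorem~\ref{th:upper} and with $a=\lceil L/c\rceil$ in Theorem~\ref{th:lower}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:rates}}

\paragraph{Part (i).} Fix $k$, and put $n=2kL$ and $k'=4n$. Consider $s\le T$ with $\psi_{k'}(s)>1$. Then $s>k'$, so $\ell=\lfloor s/n\rfloor$ satisfies $\ell/2\ge s/k'$. The all-ones column of length $\ell$ has
\[
\|P_\ell\one\|^2=\sum_{i\le\ell}\tau(i)^2\ge\frac\ell2\,\tau(\ell/2)^2\ge\psi_{k'}(s)^2\,\tau(s).
\]
Lemma~\ref{lem:repeat} with $r=m=1$ gives $\varepsilon_k(t)\le\sqrt{8L}/\psi_{k'}(s)$ for all $t\ge s$. Hence $\Psi(k,T)\le\sqrt{8L}\,\Phi(8kL,T)$, and Theorem~\ref{th:upper} gives the claim.

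\paragraph{Part (ii).} Let $\tau_1,\dots,\tau_\beta$ be defined like $\tau$ for the stages. Monotonicity of the mass functions gives $\tau_j(ax)\le\lceil a\rceil\tau_j(x)$ for $a\ge1$ and $x>0$. Independence gives $\prod_j\tau_j(x/\beta)\le\tau(x)\le\prod_j\tau_j(x)$. Therefore
\begin{equation}\label{eq:stages}
\prod_j\tau_j(x)\le\beta^\beta\tau(x),\qquad
\tau(ax)\le(2a\beta)^\beta\tau(x),\qquad
\psi_{ak}\le\psi_k\le\sqrt a\,(2a\beta)^\beta\psi_{ak}.
\end{equation}
So multiplying $k$ by a power of $L$ changes $\Phi(k,T)$ by at most a power of $L$. With part (i), this proves the upper bound.

For the lower bound, first consider stage $j$ and its $s\times s$ matrix $P^{(j)}_s$. Let $w$ be the mass function of that stage, set to zero from index $s$ on. It is still non-increasing. The matrix $P^{(j)}_s$ is a submatrix of the circulant of order $2s$ generated by $w$. The singular values of this circulant are $|\hat w(\pi l/s)|$ for $-s<l\le s$, where $\hat w(\omega)=\sum_nw_ne^{\mathrm in\omega}$. For an integer $a\ge1$ and $0<|\omega|\le\pi$, summation by parts over the terms $n\ge a$ gives
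\[
|\hat w(\omega)|\le\tau_j(a)+\frac{w_a}{|\sin(\omega/2)|}\le\tau_j(a)\Bigl(1+\frac\pi{a|\omega|}\Bigr).
\]
Let $r\ge1$ be an integer and take $a=\lceil s/r\rceil$. For $|l|\ge r$ the bound is at most $2\tau_j(s/r)$. Hence $\sigma_{2r}(P^{(j)}_s)\le2\tau_j(s/r)$.

Now $P_s=\prod_jP^{(j)}_s$, and any design $B_s$ with $s$ rows has $\sigma_r(B_s)\le\sqrt{s/r}$. Weyl's inequality for products and \eqref{eq:stages} give
\[
\sigma_{3\beta r}(P_sB_s)\le(2\beta)^\beta\,\tau(s/r)\sqrt{s/r}.
\]
Let $B$ be any design with $t\le T$ rows, and split the rows of $H_tB$ by epoch. In a piece with last row $s$, every row $i$ has $\tau(i)\ge(4\beta)^{-\beta}\tau(s)$. The singular value of index $3\beta r$ of this piece is thus at most $C_\beta\psi_r(s)$, where $C_\beta$ denotes constants depending only on $\beta$. Weyl's inequality for sums and Lemma~\ref{lem:linear}(a) give
\[
\rho_{6\beta rL}(t)\le C_\beta L\max_{s\le t}\psi_r(s).
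\]
For smaller numbers of columns, Lemma~\ref{lem:basic} gives $\rho_k(t)\le\sqrt{t\tau(t)}=\psi_1(t)$. So for every $k$,
\[
\Psi(k,T)\ge\frac{\Phi(r,T)}{C_\beta L},\qquad
r=\max\Bigl\{1,\Bigl\lfloor\frac k{6\beta L}\Bigr\rfloor\Bigr\}\ge\frac k{12\beta L}.
\]
Take $k=\lceil cK/L\rceil$, so that $K/r=O(\beta L^2)$. Theorem~\ref{th:lower} and \eqref{eq:stages} complete the proof.\qed

\end{document}
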